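# A Short Proof of Schwartz's Consistency Theorem

Claude

*Autonomous unpublished manuscript*

## Summary

SCHWARTZ's theorem concerns independent identically distributed observations with jointly measurable densities. It asserts that the a posteriori probability of a set tends to zero almost surely, provided that the true distribution has a uniformly consistent test against the set and that each of its Kullback–Leibler neighborhoods has positive a priori probability. We prove the theorem under these hypotheses, with an exponential rate, from Tonelli's theorem and the strong law of large numbers applied at a single parameter value. The proof requires neither tests with exponentially small errors nor a lower bound for the denominator in Bayes' formula.

## 1. Introduction

DOOB [3] proved in 1949 that, under measurability and identifiability assumptions, Bayes estimators are consistent outside a set of a priori probability zero. In 1965 SCHWARTZ [11, theorem 6.1] gave conditions for consistency at a prescribed point $\theta_0$. Her proof has three parts, which persist in the streamlined versions of GHOSH and RAMAMOORTHI [5, section 4.4] and GHOSAL and VAN DER VAART [4, chapter 6]. These versions are the simplest known to us.

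(a) The given test is improved to one whose two error probabilities are exponentially small. Today this is done with Hoeffding's inequality.

(b) The improved test gives an almost sure upper bound for the numerator in Bayes' formula, by Fubini's theorem and a Borel–Cantelli argument.

(c) A separate lemma gives an almost sure lower bound for the denominator. It combines the strong law with Fubini's theorem and with Fatou's lemma or Jensen's inequality.

CHOI and RAMAMOORTHI [2], following WALKER [12], replace (a) by an induction on Hellinger affinities and retain (b) and (c). KLEIJN and ZHAO [8] treat numerator and denominator together, but use the minimax theorem and an additional moment condition on likelihood ratios. The work closest to ours is that of KLEIJN [7]. He bounds the expected a posteriori probability on the average over the a priori distribution (his lemma 2.2), and passes to $\theta_0$ by "remote contiguity" with a mixture of distributions. His version of the theorem (corollary 4.3) starts from tests of exponential power. He also notes the comparison of $\theta_0$ with one nearby distribution (example 3.2).

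We too average over the a priori distribution, but only to show that a certain series converges for almost every $\theta$. As in DOOB's theorem, the exceptional set may contain $\theta_0$. It cannot contain a whole Kullback–Leibler neighborhood of $\theta_0$, however, and convergence at one point of a small neighborhood is enough. This disposes of (c). Parts (a) and (b) shrink to the computation of one expectation, and no tail probability is estimated.

Two devices in the proof are borrowed. The first is to turn a test into a favorable bet and repeat the bet on independent blocks. Its source is the gambling theory of KELLY [6]; see RAMDAS and WANG [10, chapter 3] for the conversion and RAM and RAMDAS [9] for blockwise products. The second is the familiar passage from bounded expectations to almost sure subexponential growth, used for example by ALGOET and COVER [1]. What we have not seen elsewhere is their combination with the choice of a single parameter value, which makes the denominator lemma unnecessary.

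Section 2 fixes notation and section 3 contains the whole proof. Section 4, which that proof does not use, derives SCHWARTZ's theorems 6.2 and 6.3 on Bayes estimators.

## 2. Assumptions and definitions

Let $(\Theta,\mathfrak B,\lambda)$ be a probability space, $\lambda$ being the a priori distribution. Under $P_\theta$ the observations $Z_1,Z_2,\ldots$ are independent with common density $p_\theta$ relative to a measure $\mu$. We write $E_\theta$ for the corresponding expectation. Throughout, $p_\theta(z)$ is jointly measurable in $(\theta,z)$, a point $\theta_0\in\Theta$ is fixed, and "a.e." refers to $P_{\theta_0}$.

Let $\ell_\theta=p_\theta/p_{\theta_0}$ where $p_{\theta_0}>0$, and $\ell_\theta=0$ elsewhere. Put

$$L_n(\theta)=\prod_{i=1}^n\ell_\theta(Z_i),\qquad H(\theta)=E_{\theta_0}\log\ell_\theta(Z_1).$$

Since $\ell_\theta\,p_{\theta_0}\le p_\theta$, every nonnegative measurable function $f$ of $Z_1,\ldots,Z_n$ satisfies

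$$E_{\theta_0}[f\,L_n(\theta)]\le E_\theta f. \tag{1}$$

In particular $E_{\theta_0}\log^+\ell_\theta(Z_1)\le E_{\theta_0}\ell_\theta(Z_1)\le1$. Thus $H(\theta)$ is well defined, and $\log\ell_\theta(Z_1)$ is integrable whenever $H(\theta)>-\infty$.

The a posteriori distribution $Q^n$ is given by Bayes' formula, which we use with the denominator cleared:

$$Q^n(B)\int_\Theta L_n(\theta)\,\lambda(d\theta)=\int_B L_n(\theta)\,\lambda(d\theta)\quad\text{a.e.},\qquad B\in\mathfrak B. \tag{2}$$

The integral on the left is finite a.e., because its expectation is at most one. Where it vanishes, so do both sides of (2), and $Q^n$ may be defined there in any measurable way.

A *uniformly consistent test* of $\theta_0$ against a set $B$ is a sequence of measurable functions $\varphi_n(Z_1,\ldots,Z_n)$ with values in $[0,1]$ such that $E_{\theta_0}\varphi_n\to0$, and $E_\theta\varphi_n\to1$ uniformly for $\theta\in B$.

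## 3. Consistency of the a posteriori distributions

The following is theorem 6.1 of [11]. It is also assumed there that $V$ is a neighborhood of $\theta_0$ and contains the sets in (iii), but we shall not need this.

**Theorem 3.1** (SCHWARTZ): *Let $V\in\mathfrak B$, and assume that*

(i) *$p_\theta(z)$ is jointly measurable;*

(ii) *$\theta_0$ has a uniformly consistent test against $V^c$;*

(iii) *for each $\varepsilon>0$, the inequality $H(\theta)>-\varepsilon$ holds on a set of positive $\lambda$ measure.*

*Then $Q^n(V^c)\to0$ exponentially fast, a.e. $(P_{\theta_0})$.*

*Proof.* By (ii), fix $k$ with $E_{\theta_0}\varphi_k\le\frac13$ and $E_\theta\varphi_k\ge\frac23$ for all $\theta\in V^c$. Put $g=2(1-\varphi_k)+\frac12\varphi_k$, so that $\frac12\le g\le2$. Concavity of the logarithm gives $\log g\ge(1-2\varphi_k)\log2$. Hence

$$E_\theta\, g\le1\quad(\theta\in V^c),\qquad c:=\frac1k\,E_{\theta_0}\log g\ge\frac{\log2}{3k}>0 .$$

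Let $G_n$ be the product of the values of $g$ on the first $\lfloor n/k\rfloor$ consecutive disjoint blocks of $k$ observations. By independence, $E_\theta G_n\le1$ for $\theta\in V^c$. Multiply (2), with $B=V^c$, by $G_n$ and take expectations. By Tonelli's theorem and (1),

$$\int_\Theta E_{\theta_0}\big[Q^n(V^c)\,G_nL_n(\theta)\big]\,\lambda(d\theta)=\int_{V^c}E_{\theta_0}\big[G_nL_n(\theta)\big]\,\lambda(d\theta)\le1. \tag{3}$$

Consequently the series

$$S(\theta)=\sum_{n\ge1}n^{-2}\,Q^n(V^c)\,G_nL_n(\theta)$$

has $E_{\theta_0}S(\theta)<\infty$ for $\lambda$-almost every $\theta$. By (iii), one such point $\theta_1$ has $H(\theta_1)>-c$. The strong law of large numbers, applied to the blocks and to the single observations, gives

$$\frac1n\log\big(G_nL_n(\theta_1)\big)\to c+H(\theta_1)>0\quad\text{a.e.}$$

Since $S(\theta_1)<\infty$ a.e., it follows that

$$Q^n(V^c)\le\frac{n^2\,S(\theta_1)}{G_nL_n(\theta_1)}\to0$$

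exponentially fast, a.e. ∎

The proof also gives the exponent. By (iii), $H(\theta_1)$ can be taken as near zero as we please, so that

$$\limsup_{n\to\infty}\frac1n\log Q^n(V^c)\le-\frac{\log2}{3k}\quad\text{a.e.} \tag{4}$$

Of condition (ii) we used only one test, based on $k$ observations, with both error probabilities at most $\frac13$.

**Example.** Let the $Z_i$ be Bernoulli variables with mean $\theta$, let $\lambda$ be uniform on $\Theta=\{\frac13,\frac23\}$, and take $\theta_0=\frac13$ and $V=\{\theta_0\}$. We may use $k=1$ and $\varphi_1=Z_1$. Then $G_n=1/L_n(\frac23)$, $Q^n(V^c)=1/(1+G_n)$ and $c=\frac13\log2$. Thus equality can hold in (4).

## 4. Conditions for consistency of Bayes estimators

SCHWARTZ also gave a condition on $\lambda$ in terms of total variation. It too can be handled by (3), if the chosen parameter value is allowed to depend on $n$.

**Theorem 4.1:** *Assume* (i) *and* (ii) *of theorem 3.1, and*

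(iii′) *there are sets $W_n\in\mathfrak B$ and numbers $\varepsilon_n$ such that $\lambda(W_n)^{1/n}\to1$, $n\varepsilon_n\to0$, and $\int|p_\theta-p_{\theta_0}|\,d\mu\le\varepsilon_n$ for $\theta\in W_n$.*

*Then $Q^n(V^c)\to0$ in $P_{\theta_0}$ probability. If $\sum n\varepsilon_n<\infty$, the convergence holds a.e.*

*Proof.* Discard the finitely many $n$ for which $\lambda(W_n)=0$. Inequality (3) did not use (iii), and it provides a point $\theta_n\in W_n$ at which the integrand on its left side is at most $1/\lambda(W_n)$. The series

$$\sum_n n^{-2}\lambda(W_n)\,Q^n(V^c)\,G_nL_n(\theta_n)$$

then has finite expectation, and so converges a.e. By the strong law, $n^{-2}\lambda(W_n)G_n\to\infty$ a.e. Therefore $Q^n(V^c)L_n(\theta_n)\to0$ a.e.

Let $A_n=\{L_n(\theta_n)<\frac12\}$. Since $(1-\prod a_i)^+\le\sum(1-a_i)^+$ for nonnegative $a_i$,

$$P_{\theta_0}(A_n)\le2E_{\theta_0}\big(1-L_n(\theta_n)\big)^+\le2n\int(p_{\theta_0}-p_{\theta_n})^+\,d\mu\le n\varepsilon_n .$$

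The inequality $Q^n(V^c)\le2Q^n(V^c)L_n(\theta_n)+I_{A_n}$ now gives the first assertion and, with the Borel–Cantelli lemma, the second. ∎

As in [11], now let $\Theta$ be a subset of the cube $[0,1]^{\mathbb N}$ with the metric $\delta(x,y)=\sum_{j\ge1}2^{-j}|x_j-y_j|$, and let $\mathfrak B$ contain the Borel sets of $\Theta$. The Bayes estimator $\beta_n$ is the coordinatewise mean of $Q^n$.

**Corollary 4.2:** *Assume* (i), *and assume* (ii) *for every open ball $V$ centered at $\theta_0$. Under* (iii), *$\beta_n\to\theta_0$ a.e. Under* (iii′), *$\beta_n\to\theta_0$ in $P_{\theta_0}$ probability, and a.e. if $\sum n\varepsilon_n<\infty$.*

*Proof.* The function $\delta(\cdot,\theta_0)$ is convex and bounded by one. If $V$ is the ball of radius $\eta$, then

$$\delta(\beta_n,\theta_0)\le\int\delta(\theta,\theta_0)\,Q^n(d\theta)\le\eta+Q^n(V^c).$$

Apply theorem 3.1 or theorem 4.1 for $\eta=1,\frac12,\frac13,\ldots$ ∎

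Condition (iii) holds when $H(\theta)\to0$ as $\theta\to\theta_0$ and $\lambda$ gives positive mass to every ball about $\theta_0$. The first assertion of the corollary therefore contains theorem 6.2 of [11]. The second contains theorem 6.3.
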